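# A Short Proof That Greedy Capture Is 2-Proportionally Fair in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micha and Shah [8] proved that the greedy capture algorithm returns a 2-proportionally fair clustering when distances are Euclidean and centers may be placed anywhere in $\mathbb{R}^t$. Their proof introduces an invariant of metric spaces, bounds the approximation ratio in terms of it, and evaluates it using a theorem of Apollonius. We give a one-paragraph proof that needs no auxiliary definition, lemma, or cited result. It rests on the same geometry, but a choice of origin reduces the calculation to expanding two squares.

We also show that the implication obtained from this expansion is necessary: for a norm on $\mathbb{R}^t$ with unrestricted centers, it holds exactly when greedy capture guarantees the factor 2, and exactly when the norm comes from an inner product. Finally, we give a proof without case analysis of Micha and Shah's theorem that finite trees admit exactly fair clusterings. This proof allows centers to be restricted to any nonempty set of nodes, which answers a question of theirs.

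## 1 Introduction

When a town builds $k$ libraries for $n$ residents, any $n/k$ residents have a reasonable claim to one of them. Chen et al. [1] turned this into a requirement on clusterings. A clustering is $\rho$-*proportionally fair* if no group of that size can name a location that would shorten every member's trip by a factor greater than $\rho$. Their *greedy capture* algorithm achieves $\rho = 1+\sqrt2$ in every metric space. Micha and Shah [8, Theorem 5] improved its guarantee to $\rho=2$ for Euclidean space with unrestricted centers. This is the main theorem that we reprove.

Two earlier arguments are closest to ours. The first is that of Micha and Shah. It follows the first member of a deviating group to be captured, and it encloses the group in an Apollonius ball. The second concerns one center and deviations by a majority. In that setting, Filtser and Filtser [3, Section 3] derive the factor 2, which they credit to de Berg. They use a separately proved description of the Apollonius ball, and observe that this ball is either too small or disjoint from the ball around the chosen center. Our proof draws on both arguments.

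The property of greedy capture that we use is the one that Kellerhals and Peters [4] call metric justified representation. They later noted that the original Euclidean proof extends to a smaller quota [5]. Recently, Cookson et al. [2] used Scarf's theorem to show that a 2-proportionally fair clustering exists in every metric space, provided that agent locations are feasible centers. Their construction is different and does not give a guarantee for greedy capture.

### 1.1 Our Contribution

In Section 3, we prove the Euclidean theorem for every dimension, every $k$, and every way of breaking ties. Given an open center $x$ and a proposed deviation $y$, we choose the origin so that $x=4y$. The linear terms in the squared deviation inequality then cancel, and what remains shows that the algorithm overlooked a center at the origin. The earlier proofs are already short, and our origin is the center of their Apollonius ball. Our contribution is therefore a more direct route to the same geometric fact, with the intermediate statements removed.

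In Section 4, we show that the one geometric step that remains is equivalent to the theorem, for every norm on $\mathbb{R}^t$. Both hold only for norms that come from an inner product. The proof in Section 3 does not depend on this.

In Section 5, we simplify the proof that finite trees admit exactly fair clusterings [8, Theorem 9]. A separator argument replaces the case analysis. It also handles positive edge lengths and an arbitrary nonempty set of feasible nodes.

## 2 Preliminaries

An instance consists of a set $\mathcal N$ of $n\ge1$ agents in a metric space with distance $d$, a nonempty set $\mathcal M$ of feasible centers, and an integer $k\ge1$. We identify each agent with her location, and several agents may share a location. Write $q=\lceil n/k\rceil$. A *clustering* is a nonempty set $X\subseteq\mathcal M$ of at most $k$ centers, and $d(i,X)=\min_{x\in X}d(i,x)$.

▶ **Definition 1.** *Let $\rho\ge1$. A set $S$ of at least $q$ agents $\rho$-blocks $X$ through $y\in\mathcal M$ if $\rho\cdot d(i,y)<d(i,X)$ for every $i\in S$. A clustering that no set $\rho$-blocks is $\rho$-proportionally fair. We omit $\rho$ when it equals 1.*

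Extra centers cannot create a blocking set. Hence, our fairness guarantees persist if a clustering is padded to exactly $k$ centers.

**Greedy capture** [1] begins with no open centers and no captured agents. It increases a radius $r$ continuously from 0 until all agents are captured, and at each radius it applies two rules.

1. An uncaptured agent within distance $r$ of an open center is captured by such a center.
2. As long as some location in $\mathcal M$ has at least $q$ uncaptured agents within distance $r$, one such location is opened and captures them.

Ties are broken arbitrarily, and the output is the set of open centers. Each opening captures at least $n/k$ new agents, so at most $k$ centers are opened.

## 3 Greedy Capture

▶ **Theorem 2** (Micha and Shah [8]). *For every $t\in\mathbb N$, if $d$ is the Euclidean distance on $\mathbb R^t$ and $\mathcal M=\mathbb R^t$, then greedy capture returns a 2-proportionally fair clustering.*

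**Proof.** Suppose that $S$ 2-blocks the output through $y$, and let $x$ be the first center to capture a member of $S$. Move the origin to $(4y-x)/3$, so that $x=4y$. Every $i\in S$ satisfies $2\|i-y\|<\|i-x\|$, that is,

$$0<\|i-4y\|^2-4\|i-y\|^2=12\|y\|^2-3\|i\|^2. \tag{1}$$

Put $r=2\|y\|=\|x\|/2$. By (1) and the triangle inequality,

$$\|i\|<r<\|i-x\|\qquad\text{for all } i\in S.$$

By the right inequality, all of $S$ is still uncaptured once radius $r$ has been processed. By the left inequality, Rule 2 then still applies to the origin, a contradiction. ◀

For comparison, the proof in [8] has four stages:

1. It defines the Apollonius radius as a supremum of normalized radii of smallest enclosing balls.
2. It proves a fairness criterion in terms of this radius. This uses the blocking inequality once to enclose $S$, and again to compare $d(x,y)$ with the capture radius.
3. It quotes the formula for the radius of a Euclidean Apollonius ball.
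4. It solves the resulting inequality for $\rho$.

Above, the blocking inequality is used once, and the entire calculation is (1). The general criterion of [8, Theorem 3] is not needed.

The statement of [8, Theorem 5] also records the bound $\rho/(\rho^2-1)$ on the Euclidean Apollonius radius for $\rho>1$. We have no use for this bound, but the same cancellation proves it. Choosing the origin so that $x=\rho^2y$ gives

$$\|p-x\|^2-\rho^2\|p-y\|^2=(\rho^2-1)\big(\rho^2\|y\|^2-\|p\|^2\big).$$

Thus, $\{p:\rho\|p-y\|\le\|p-x\|\}$ is a ball of radius $\rho\|y\|=\frac{\rho}{\rho^2-1}\|x-y\|$, which is the stated bound.

## 4 Other Norms

One may ask whether a weaker property of the norm could replace the consequence that we drew from (1). Micha and Shah show that the factor 2 fails for $L^1$ and $L^\infty$ when $t\ge2$. We show that it fails for every norm that does not come from an inner product. We use the following classical result.

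▶ **Proposition 3** (Lorch [7]). *Fix a real number $\gamma\notin\{0,1,-1\}$. If, in a real normed space, $\|u\|=\|v\|$ always implies $\|u+\gamma v\|=\|\gamma u+v\|$, then the norm comes from an inner product.*

▶ **Theorem 4.** *For a norm on $\mathbb R^t$ and $\mathcal M=\mathbb R^t$, the following are equivalent.*

- *(a) Every output of greedy capture (without padding), on every instance, is 2-proportionally fair.*
- *(b) For all $p,y\in\mathbb R^t$, if $2\|p-y\|<\|p-4y\|$, then $\|p\|<2\|y\|$.*
- *(c) The norm comes from an inner product.*

**Proof.** The identity in (1) shows that (c) implies (b), and the rest of the proof of Theorem 2 shows that (b) implies (a). Now assume (a), and let $B$ be the closed unit ball. We first claim that

$$\|u-2v\|\le\|2u-v\|\quad\text{whenever }\|u\|=1\text{ and }v\text{ is an extreme point of }B. \tag{2}$$

If this fails, then stretching $u$ slightly gives a point $p$ with $\|p\|>1$ and $\|2p-v\|<\|p-2v\|$. If a ball of radius 1 with center $c$ contains $v$ and $-v$, then $v\pm c\in B$, so $c=0$ because $v$ is extreme. This ball misses $p$. Smallest enclosing balls exist by compactness, so a smallest ball containing $\{v,-v,p\}$ has radius greater than $1+2\epsilon$ for some $\epsilon\in(0,1)$. Consequently, no ball of radius $1+\epsilon$ contains

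$$S=\{(1-\epsilon)v,\ -(1-\epsilon)v,\ p\}.$$

Place one agent at each point of $S$ and three agents at $2v$. Let $k=2$, so that $q=3$. Greedy capture opens $2v$ at radius 0. This center captures $(1-\epsilon)v$ at radius $1+\epsilon$, before any ball contains all of $S$. Hence, no other center is opened. However, every $i\in S$ satisfies $2\|i-v/2\|<\|i-2v\|$. For $p$ this holds by its choice, and for the other two points it holds because $|2s-1|<2-s$ when $|s|<1$. Thus, $S$ 2-blocks the output through $v/2$. This contradicts (a) and proves (2).

Next, we claim that every unit vector is extreme. Since $B$ is the convex hull of its extreme points, a unit vector that is not extreme lies strictly between an extreme point $v$ and some $w\in B\setminus\{v\}$. By convexity of the norm, the whole segment from $v$ to $w$ consists of unit vectors. Applying (2) to $u=(v+w)/2$ gives $\|2v-u\|\le\|w\|=1$. Then $v$ is the midpoint of the distinct points $u$ and $2v-u$ of $B$, a contradiction.

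Therefore, (2) holds for all unit vectors $u$ and $v$, and exchanging them shows that it holds with equality. By scaling and replacing $v$ with $-v$, we get $\|u+2v\|=\|2u+v\|$ whenever $\|u\|=\|v\|$. Proposition 3 now gives (c). ◀

## 5 Clustering in Trees

Let $G=(V,E)$ be a finite tree with positive edge lengths, and let $d$ be its path distance. The following procedure is the bottom-up algorithm of Micha and Shah, with a new final step that moves each center to a feasible node. We measure a subtree by the number of agents in it, as do Li et al. [6], who adapt the algorithm to a different fairness notion.

**Algorithm 1.**

1. Root $G$ anywhere and set $Z=\emptyset$.
2. Visit the nodes, children before parents. If the undeleted part of the subtree of the current node holds at least $q$ agents, add the node to $Z$ and delete that part.
3. Return $X=\{m(z):z\in Z\}$, where $m(z)$ is a node of $\mathcal M$ nearest to $z$ in $G$.

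The proof in [8] assigns each agent her nearest open ancestor, and then distinguishes the possible relative positions of these ancestors and the deviation. We look instead at the components of $G-Z$. For one center and majority deviations, this is the classical argument that a separator vertex of a tree is a plurality point (see [3]).

▶ **Theorem 5.** *For every finite tree with positive edge lengths, agents on its nodes, and nonempty $\mathcal M\subseteq V$, Algorithm 1 returns a proportionally fair clustering.*

**Proof.** Each addition to $Z$ deletes at least $n/k$ agents, so $|X|\le|Z|\le k$. Each component of $G-Z$ is still undeleted when its top node is visited. That node is not added to $Z$, so the component holds fewer than $q$ agents. In particular, $Z\neq\emptyset$.

Fix $y\in\mathcal M$. If the path from an agent $i$ to $y$ contains a node $z\in Z$, possibly as an endpoint, then

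$$d(i,X)\le d(i,z)+d(z,m(z))\le d(i,z)+d(z,y)=d(i,y).$$

Hence, every agent who strictly prefers $y$ to $X$ shares a component of $G-Z$ with $y$. There are fewer than $q$ such agents. ◀

When $\mathcal M=V$, we have $X=Z$, and we recover [8, Theorem 9]. The additional center that the algorithm of [8] may open at the root is unnecessary. The case $\mathcal M\subsetneq V$ was posed as a question in [8, Section 8].

## 6 Discussion

The Euclidean guarantee of greedy capture follows from its opening rule, the triangle inequality, and one cancellation. Theorem 4 shows that, among norms on $\mathbb R^t$, the implication supplied by this cancellation is exactly what the guarantee requires. We do not improve the ratio itself. A natural next question is whether another algorithm, with a similarly short analysis, can move the Euclidean ratio toward the lower bound of $2/\sqrt3$ that Micha and Shah prove for $t\ge2$.
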